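# Exact Permutation Recovery Under an Unknown Positive Definite Affine Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of $n$ noisy vectors in $\mathbb R^d$ describe the same objects. They are listed in different orders, and their coordinates differ by an unknown map $x\mapsto Ax+\beta$ with $A$ symmetric positive definite. Without noise, the matching is always identifiable. We ask how well separated the features must be when noise is present.

For every fixed $d\ge3$, we determine the minimax separation distance up to logarithmic factors, as a function of $n$, the condition number $K$ of $A$, and the maximal ratio $\rho$ of the noise variances. For $K\le\sqrt n$ it is of order $\sqrt{\log n}$, as if the transformation were known. For unrestricted $K$ it is $n^{(d-3)/2}\sqrt{\rho\wedge n}$. An identifiable transformation can therefore cost a power of the sample size, and the dependence on the noise ratio cannot be removed. A single estimator, which knows neither $K$ nor the noise magnitudes, attains all of these rates.

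For $d\ge 8n$, we show that the minimax separation distance is of order $\sqrt K\,(d\log n)^{1/4}$, whatever the value of $\rho$.

## 1 Introduction

Registering point clouds, linking biological assays and aligning embeddings all require finding which items of one sample correspond to which items of another. The two samples are rarely recorded in the same coordinates. Galstyan, Karagulyan and Minasyan (2026) studied the minimax side of this difficulty when the coordinates differ by a common scale and a shift. We study what happens when the unknown scale is a matrix, which stretches different unknown directions by different amounts.

We observe $\mathbf X=\{X_i\}_{i=1}^n$ and $\mathbf X^\#=\{X_j^\#\}_{j=1}^n$ in $\mathbb R^d$, where

$$X_i=\theta_i+\sigma_i\xi_i,\qquad A^*X^\#_{\pi^*(i)}+\beta^*=\theta_i+\sigma_i\xi_i^\#,\qquad i\in[n].\tag{1}$$

The vectors $\xi_i,\xi_i^\#$ are independent standard Gaussians. The features $\theta_i$, the noise magnitudes $\sigma_i>0$, the permutation $\pi^*$, the shift $\beta^*$ and the symmetric positive definite matrix $A^*$ are all unknown. The goal is to recover $\pi^*$ exactly. The case $A^*=\tau^*I_d$ is the model of Galstyan et al. (2026).

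Some restriction on $A^*$ is needed: if rotations are allowed, the vertices of a regular polygon cannot be matched at any separation. Positive definiteness removes the orthogonal factor from the polar decomposition. The transformation is then the gradient of a strictly convex function, so distinct noiseless features can always be matched.

**Definition 1.** The separation distance and the noise ratio are

$$\kappa(\mathbf X)=\min_{i\ne j}\frac{\|\theta_i-\theta_j\|}{(\sigma_i^2+\sigma_j^2)^{1/2}},\qquad \rho_\sigma=\max_{i,j}\frac{\sigma_i^2}{\sigma_j^2}.$$

For $K,\rho\in[1,\infty]$, the *minimax separation distance* $\kappa^*=\kappa^*(n,d,K,\rho)$ is the infimum of the numbers $\kappa$ for which some estimator satisfies $\mathbf P(\hat\pi\neq\pi^*)\le1/4$ whenever $\kappa(\mathbf X)\ge\kappa$, $\operatorname{cond}(A^*)\le K$ and $\rho_\sigma\le\rho$.

**Known and scalar transformations.** When the transformation is known, Collier and Dalalyan (2016) showed that the minimax separation distance is of order $(d\log n)^{1/4}\vee\sqrt{\log n}$. Their Remark 9 asks for the rate when a linear transformation is not completely determined. For $K=1$, Galstyan et al. (2026) obtained the same upper bound with an additional term $\sqrt{\rho_\sigma}$. They asked whether any dependence on $\rho_\sigma$ is necessary.

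**Estimation procedure.** Our estimator compares entire explanations $(\pi,A,\beta)$ of the data, two at a time. It first discards those whose residuals have the wrong shape. It then examines the residuals along the cycles on which two remaining permutations disagree. Its performance is described by

$$W(\lambda)=\min\big\{\sqrt K,\ \lambda^{d-1},\ \sqrt\rho\,\lambda^{d-2}\big\},\qquad \Psi=n^{-1/4}\max_{1\le\lambda\le\sqrt n}\frac{W(\lambda)}{\sqrt\lambda}.\tag{2}$$

We prove two results.

**1.** Our main result (Theorems 1 and 2) is that for fixed $d\ge3$, large $n$ and all $K,\rho\in[1,\infty]$,

$$\sqrt{\log n}+\Psi\ \lesssim\ \kappa^*\ \lesssim\ \sqrt{\log n}+\Psi\log^{3d}n .$$

With equal noise magnitudes and unrestricted $K$, the rate is polylogarithmic in dimension three and polynomial from dimension four on. With unequal magnitudes, the rate in dimension three is $\sqrt{\rho\wedge n}$ up to logarithms. The square root of the noise ratio, so far seen only for one procedure, is thus a lower bound for every procedure once the scale is a matrix.

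**2.** For $d\ge8n$ we find the rate up to absolute constants (Theorem 3): $\kappa^*\asymp\sqrt K(d\log n)^{1/4}$.

**Notation.** We write $L=\log n$, and $\|\cdot\|$ for the Euclidean or operator norm. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are positive and depend only on $d$; in Theorem 3 and its proof they are absolute. "Large $n$" means that $n$ exceeds such a constant. We put $z(\omega)=\exp(2\pi\mathrm i\omega)$. Outside the combination $2\pi\mathrm i$, the letter $\pi$ always denotes a permutation.

## 2 Related Work

The minimax framework for feature matching is due to Collier and Dalalyan (2016). It was extended to outliers by Galstyan et al. (2022) and Minasyan et al. (2023).

The observation that least squares matching tolerates a positive definite deformation goes back at least to Scott and Longuet-Higgins (1991). The closest statistical result is that of Slawski and Sen (2024, Proposition 2). With one sample noiseless, they give a sufficient separation for least squares matching under the gradient of a strongly convex function. The upper bound in our Theorem 3 is a short variant of such arguments for two noisy samples, and it loses a factor $\sqrt K$. We show that this loss is unavoidable in high dimension. In fixed dimension it can always be reduced when $K$ grows with $n$, and it disappears for $K\le\sqrt n$.

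Another line of work draws the features at random. It includes planted matching (Kunisky and Niles-Weed, 2022), matching under an unknown rotation (Wang et al., 2022; Niu et al., 2026), and Gaussian databases with unknown covariance (Wang and Hu, 2026). In the last model, unknown affine maps leave the recovery threshold unchanged in moderate dimension. Theorem 2 shows that this fails for worst-case features. For fixed designs, Pananjady et al. (2017) study denoising under an unknown linear map, and Hur and Khoo (2023) treat rigid motions under a condition on the configuration.

We borrow several classical ideas. Estimation through bounded antisymmetric comparisons follows Baraud et al. (2017). Lemma 2 uses a sample compression argument in the style of Littlestone and Warmuth (1986). The resolvent bounds (9) are of Henrici and Bauer–Fike type, and the lower bound exploits the pseudospectrum of a non-normal matrix; see Trefethen and Embree (2005).

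## 3 Main theoretical results

We define the estimator, state the two properties that drive its analysis, and then give the recovery theorems. All proofs are in Appendix A.

### 3.1 The estimator and its affine parameters

A *hypothesis* is a triple $h=(\pi,A,\beta)$ with $A$ symmetric positive definite. The true one is denoted by $h^*$. The residuals of $h$ are

$$\varepsilon_i(h)=X_i-AX^\#_{\pi(i)}-\beta .$$

**Step 1 (fit).** Call $h$ a *candidate* if $\|\varepsilon_i(h)\|\le\frac1{20}\min_{j\ne i}\|X_i-X_j\|$ for all $i$.

**Step 2 (shape).** Let $\psi(x,y)$ be $\log|x/y|$ clipped to $[-2L-2,\,2L+2]$, with $\psi(0,0)=0$. Given candidates $h$ and $h'=(\pi',A',\beta')$, put $\tau=(\det A/\det A')^{1/d}$ and $i'=\pi'^{-1}(\pi(i))$. For unit vectors $u,v$, define

$$S_{u,v}(h,h')=\sum_{i=1}^n\Big[\psi\big(u^\top\varepsilon_i(h),\,v^\top\varepsilon_i(h')\big)+\psi\big(u^\top\varepsilon_i(h),\,\tau\,v^\top\varepsilon_{i'}(h')\big)\Big].$$

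Then $S_{u,v}(h,h')=-S_{v,u}(h',h)$. A candidate $h$ is *retained* if $\inf_vS_{u,v}(h,h')\le L^3\sqrt n$ for every candidate $h'$ and every $u$.

**Step 3 (cycles).** For an $m$-periodic sequence $r=(r_t)$ in $\mathbb R^d$, let

$$\hat r_j=\frac1{\sqrt m}\sum_{s=1}^m r_s\,z(-js/m),\qquad J(r)=\max_{t}\ \max_{0\le p\le q<m}\frac{\big\|\sum_{j=p}^q\hat r_j\,z(jt/m)\big\|}{\sqrt{q-p+1}},$$

where $t$ ranges over the integers. This is a norm, invariant under cyclic shifts and reversal. It satisfies $\|r_t\|\le J(r)$ and $\|\bar r\|\le J(r)/\sqrt m$, where $\bar r$ is the average.

Say that $h$ *beats* $h'$ if, along every nontrivial cycle of $\pi'^{-1}\pi$, the residuals of $h$ have a strictly smaller $J$-norm than those of $h'$. Let $\hat\pi$ be the permutation of a retained hypothesis that beats every retained hypothesis with a different permutation. At most one permutation qualifies. If none does, set $\hat\pi=\mathrm{id}$.

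All these conditions are semialgebraic in the data, so $\hat\pi$ is measurable. It uses neither $K$ nor $\rho$.

The first two steps already determine $A^*$ up to scale at a nearly parametric rate, for arbitrary noise magnitudes.

**Proposition 1.** Let $d\ge2$, let $n$ be large, and suppose $\kappa(\mathbf X)\ge C\sqrt L$. With probability at least $1-3n^{-2}$, the hypothesis $h^*$ is retained and every retained $h$ satisfies

$$\big\|\tau^{-1}A(A^*)^{-1}-I\big\|\le CL^3/\sqrt n,\qquad \tau=(\det A/\det A^*)^{1/d}.$$

This does not identify $\pi^*$, because a small error in the matrix moves distant features a long way. A wrong retained hypothesis produces an approximate periodic orbit of an affine map with linear part $A(A^*)^{-1}$. The next deterministic result bounds the steps of such an orbit.

**Proposition 2.** Let $d\ge3$, $2\le m\le n$, $0<a\le1/4$ and $K,\rho\in[1,\infty)$. Let $B=Q\Lambda Q^{-1}$ be a real matrix, with $\Lambda$ diagonal and positive and $\|Q\|\|Q^{-1}\|\le\sqrt K$. Assume $\|B/\tau-I\|\le a$ for some $\tau>0$. Suppose that an $m$-periodic sequence $(y_t)$ in $\mathbb R^d$, with steps $v_t=y_{t+1}-y_t$, satisfies

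$$y_{t+1}=By_t+b+r_t,\qquad \|r_t\|\le\|v_t\|/2 .$$

Then

$$\max_t\|v_t\|\ \wedge\ \sqrt\rho\,\min_t\|v_t\|\ \le\ C\,\Gamma\,J(r),\qquad \Gamma=\int_{1/(2n)}^{1/2}W\Big(1\vee\frac a\omega\Big)\frac{d\omega}{\sqrt\omega}.$$

### 3.2 Exact permutation recovery in fixed dimension

**Theorem 1 (Exact permutation recovery).** Let $d\ge3$, let $n$ be large, and let $K,\rho\in[1,\infty]$. If $\operatorname{cond}(A^*)\le K$, $\rho_\sigma\le\rho$ and

$$\kappa(\mathbf X)\ge C\big(\sqrt{\log n}+\Psi\log^{3d}n\big),$$

then $\mathbf P(\hat\pi=\pi^*)\ge1-1/n$. For $d=2$, the condition $\kappa(\mathbf X)\ge C\log^4n$ suffices for all $K$ and $\rho$.

**Theorem 2 (Lower bound).** Let $d\ge3$ and let $n$ be large. For all $K,\rho\in[1,\infty]$,

$$\kappa^*(n,d,K,\rho)\ge c\big(\sqrt{\log n}+\Psi\big).$$

The ratio in (2) increases until $W(\lambda)$ reaches $\sqrt K$ and decreases afterwards. Hence

$$\Psi=\min\Big\{n^{\frac{d-3}2}\sqrt{\rho\wedge n},\ \ n^{-\frac14}K^{\frac12-\frac1{4d-4}},\ \ n^{-\frac14}K^{\frac12-\frac1{4d-8}}\rho^{\frac1{4d-8}}\Big\}.$$

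The table lists the main cases. The first row is exact up to constants, and the others up to logarithmic factors.

| Condition number | Noise ratio | Minimax separation |
|---|---|---|
| $K\le\sqrt n$ | any | $\sqrt{\log n}$ |
| $K\le n^{d-2}$ | $\rho=1$ | $1\vee n^{-1/4}K^{1/2-1/(4d-8)}$ |
| $K\le n^{d-1}$ | $\rho=\infty$ | $1\vee n^{-1/4}K^{1/2-1/(4d-4)}$ |
| $K\ge n^{d-1}$ | any | $n^{(d-3)/2}\sqrt{\rho\wedge n}$ |

**Source of the lower bound.** The bound $\kappa^*\gtrsim\Psi$ is proved with the features and the noise magnitudes known, and with only two possible values of $A^*$. The polynomial cost is therefore due to the matrix alone.

### 3.3 Exact permutation recovery in high dimension

Let $\hat\pi^{\rm LSS}$ maximize $\sum_iX_i^\top X^\#_{\pi(i)}$. This is the least sum of squares estimator applied to the raw data.

**Theorem 3 (High dimension).** For all $n\ge2$, $d\ge1$ and all noise magnitudes, if $\operatorname{cond}(A^*)\le K$ and

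$$\kappa(\mathbf X)\ge C\sqrt K\,\big((d\log n)^{1/4}\vee\sqrt{\log n}\big),$$

then $\mathbf P(\hat\pi^{\rm LSS}=\pi^*)\ge1-1/n$. Conversely, if $n$ is large and $d\ge8n$, then for every $K$ and $\rho$,

$$\kappa^*(n,d,K,\rho)\ge c\sqrt K\,(d\log n)^{1/4}.$$

**Whitening cannot help in high dimension.** For $d\ge8n$, no preprocessing improves on the rate of a plain linear assignment, and no finite separation suffices if $K$ is unrestricted. At $K=1$, the first statement also shows that the scalar model needs no dependence on $\rho_\sigma$.

## 4 Motivation and Discussion

This section is informal and is not used in the proofs.

**Where the rate comes from.** Two explanations of the data differ by the matrix $B=A(A^*)^{-1}$. Its eigenvalues are positive, so it cannot permute a finite set nontrivially. It can nevertheless come very close to doing so.

With $n$ observations, the shape of the noise does not reveal a perturbation $B-I$ of size $n^{-1/2}$. Let $B-I$ be close to a Jordan block of this size, and consider an orbit of period $m=\lambda\sqrt n$. Each coordinate accumulates the next one, and each of the $d-1$ links multiplies the amplitude by $\lambda$. An error of size $m^{-1/2}$ per step in the last coordinate is statistically invisible. Yet it sustains steps of size $\lambda^{d-1}m^{-1/2}$ in the first coordinate. A condition number $K$ caps this amplification at $\sqrt K$.

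**Role of the noise ratio.** The first coordinate is periodic, so it has turning points. There the step comes from the second coordinate and is only $\lambda^{d-2}m^{-1/2}$. With equal noise magnitudes, these points determine the separation distance. If they are less noisy than the others, the separation can be larger by a factor $\sqrt\rho\wedge\lambda$. This accounts for the three terms of $W$.

**Why Step 2 makes two comparisons.** A false pair shares one observation with each of two true pairs. By the inequality of arithmetic and geometric means, its residual variance is at least the geometric mean of theirs. Comparing it with both cancels the unknown noise magnitudes. The same cancellation underlies the least sum of logarithms estimator of Collier and Dalalyan (2016).

## 5 Conclusion

We have determined the cost of an unknown positive definite transformation in fixed dimension up to logarithmic factors, and for $d\ge8n$ up to constants. In fixed dimension, a moderately conditioned transformation costs nothing. A badly conditioned one costs a power of $n$ and makes heteroscedasticity matter.

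Three questions remain open. We have not removed the logarithmic factors from Theorem 1. We have not determined the rate when $d$ grows but stays below $8n$. Finally, the estimator of Section 3.1 serves to establish the statistical limit, and we do not claim that it is practical.

## Appendix A Postponed proofs from Section 3

In the proofs of the upper bounds, we relabel the second sample so that $\pi^*=\mathrm{id}$, and put $Y_i=\theta_i+\sigma_i\xi_i^\#$. To a hypothesis $h$ we associate $B=A(A^*)^{-1}$, $b=\beta-B\beta^*$ and $\tau=(\det B)^{1/d}$. Then

$$\varepsilon_i(h)=X_i-BY_{\pi(i)}-b,\qquad \varepsilon_i^*:=\varepsilon_i(h^*)=\sigma_i(\xi_i-\xi_i^\#).$$

The matrix $(A^*)^{-1/2}B(A^*)^{1/2}$ is symmetric positive definite. Hence $B=Q\Lambda Q^{-1}$ with $\Lambda$ diagonal and positive and $\|Q\|\|Q^{-1}\|\le\sqrt K$.

Let $\ell_i=\min_{j\ne i}\|\theta_i-\theta_j\|$, so that $\ell_i\ge\kappa(\mathbf X)\sigma_i$. Let $\mathcal U_i$ be the closed ball of radius $\ell_i/10$ around $\theta_i$, and $\mathcal V_i$ the open ball of radius $\ell_i/2$. The balls $\mathcal V_i$ are disjoint. Let $\mathcal F_k$ be the set of permutations $\pi$ for which some affine map $f$ satisfies $f(\theta_{\pi(i)})\in\mathcal V_i$ for all but at most $k$ indices $i$. This set is deterministic.

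We use three lemmas, proved in Appendix B. The first is standard.

**Lemma 1.** Let $Z_1,\dots,Z_n$ be independent random vectors. Let $P_i(Z_i,\alpha)$ be polynomials of degree at most $C$, with $\alpha\in\mathbb R^p$ and $p\le C$. With probability at least $1-e^{-x}$,

$$\sup_\alpha\Big|\#\{i:P_i(Z_i,\alpha)\le0\}-\sum_i\mathbf P\big(P_i(Z_i,\alpha)\le0\big)\Big|\lesssim\sqrt{n(L+x)}.$$

**Lemma 2.** For every $k$ we have $|\mathcal F_k|\le n^{C+2k}$. Moreover, there is an integer $k_0\lesssim L$ such that, with probability at least $1-n^{-2}$, the set $\mathcal F_{k_0}$ contains every $\pi$ for which some affine map $f$ satisfies $f(Y_{\pi(i)})\in\mathcal U_i$ for all $i$.

**Lemma 3.** Let $F$ be a $C^1$ matrix function on $(0,1)$ with $F(1-\omega)=\overline{F(\omega)}$. Write $\|F\|_\omega=\|F(\omega)\|+\omega\|F'(\omega)\|$. For every real $m$-periodic sequence $r$ and every integer $t$,

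$$\Big\|\frac1{\sqrt m}\sum_{j=1}^{m-1}F(j/m)\,\hat r_j\,z(jt/m)\Big\|\le2J(r)\Big(\|F\|_{1/2}+\int_{1/m}^{1/2}\|F\|_\omega\frac{d\omega}{\sqrt\omega}\Big).$$

### A.1 Proof of Proposition 1

We work on the intersection of three events, each of probability at least $1-n^{-2}$.

The first is that $\|X_i-\theta_i\|\vee\|Y_i-\theta_i\|\le\ell_i/100$ for all $i$. It has the required probability because $\kappa(\mathbf X)\ge C\sqrt L$. On this event, $\|X_i-X_j\|$ and $\|Y_i-Y_j\|$ lie between $0.98$ and $1.02$ times $\|\theta_i-\theta_j\|$. It follows that $h^*$ is a candidate, and that every candidate satisfies

$$\|\varepsilon_i(h)\|\le0.051\,\ell_i,\qquad BY_{\pi(i)}+b\in\mathcal U_i.\tag{3}$$

The second event is that of Lemma 2. By (3), every candidate then has $\pi\in\mathcal F_{k_0}$.

For the third event, fix $\pi\in\mathcal F_{k_0}$ and apply Lemma 1 to $Z_i=(X_i,Y_{\pi(i)})$ and the inequalities

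$$(u^\top X_i-w^\top Y_{\pi(i)}-s)^2\le t^2\big(\sigma_i^2+\|w\|^2\sigma_{\pi(i)}^2\big),\tag{4}$$

with parameters $(u,w,s,t)$, where $\|u\|=1$ and $t\ge0$. The probability of (4) is at most $\Phi(t):=\mathbf P(|N(0,1)|\le t)$, with equality if $\pi=\mathrm{id}$, $w=u$ and $s=0$. Take $x=CL^2$ and a union bound over $\mathcal F_{k_0}$, which contains the identity. Then, for all these $\pi$ and all parameters, the number of indices satisfying (4) is within $\eta=CL\sqrt n$ of its expectation.

Now fix a candidate $h$. Let $u_h$ be a unit vector with $\|B^\top u_h\|=\|B\|$, and put $\gamma=\log(\|B\|/\tau)\ge0$. We claim that

$$S_{u_h,v}(h,h^*)\ge n(\gamma\wedge1)-CL^2\sqrt n\quad\text{for all unit vectors }v.\tag{5}$$

Put $s_i^2=\sigma_i^2+\|B\|^2\sigma_{\pi(i)}^2$ and

$$\alpha_i=\log\frac{|u_h^\top\varepsilon_i(h)|}{s_i},\quad \zeta_i=\log\frac{|v^\top\varepsilon_i^*|}{\sqrt2\sigma_i},\quad p_i=\log\frac{s_i}{\sqrt2\sigma_i},\quad q_i=\log\frac{s_i}{\sqrt2\,\tau\sigma_{\pi(i)}}.$$

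Before clipping, the two terms of index $i$ in $S_{u_h,v}(h,h^*)$ are $\alpha_i-\zeta_i+p_i$ and $\alpha_i-\zeta_{\pi(i)}+q_i$. We have $p_i,q_i\ge-1$. Also $p_i+q_i\ge\gamma$, because $s_i^2\ge2\|B\|\sigma_i\sigma_{\pi(i)}$. We can therefore choose $p_i'\le p_i$ and $q_i'\le q_i$ in $[-1,2]$ with $p_i'+q_i'=\gamma\wedge1$.

On the third event, for every real $y$,

$$\#\{i:\alpha_i\le y\}\le n\Phi(e^y)+\eta,\qquad \#\{i:\zeta_i\le y\}\ge n\Phi(e^y)-\eta.\tag{6}$$

Let bars denote clipping to $[-L,L]$. Integrating (6) over $y\in[-L,L]$ gives $\sum_i\bar\alpha_i-\sum_i\bar\zeta_i\ge-4L\eta$. By (6) again, at most $1+\eta$ indices have $\alpha_i<-L$, and at most $1+\eta$ have $\zeta_i>L$.

Apart from the $O(\eta)$ terms involving these indices, the clipped terms are at least $\bar\alpha_i-\bar\zeta_i+p_i'$ and $\bar\alpha_i-\bar\zeta_{\pi(i)}+q_i'$ respectively, since these numbers lie in $[-2L-2,2L+2]$. Each exceptional term falls short by at most $4L+4$. Summing proves (5).

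By antisymmetry and (5), $S_{u,u_h}(h^*,h)\le CL^2\sqrt n\le L^3\sqrt n$ for every candidate $h$ and every $u$. Hence $h^*$ is retained. If $h$ is retained, then (5) gives $\gamma\le2L^3/\sqrt n$.

In that case the singular values of $T=B/\tau$ have product one and maximum $e^\gamma$, so they all equal $1+O(\gamma)$. The eigenvalues of $T$ are positive and lie between its extreme singular values. In a real Schur basis, $T$ is thus upper triangular with diagonal entries $1+O(\gamma)$. Finally,

$$T^\top=T^{-1}+(T^\top T-I)T^{-1},$$

and $T^{-1}$ is upper triangular. The off-diagonal entries of $T$ are therefore $O(\gamma)$ as well. ∎

### A.2 Proof of Proposition 2

Write $J=J(r)$, $\lambda_\omega=1\vee(a/\omega)$ and $g(\omega)=W(\lambda_\omega)$. The function $g$ is nonincreasing, so integrating over $[\omega/2,\omega]$ gives

$$\sqrt\omega\,g(\omega)\lesssim\Gamma\qquad\text{for }1/n\le\omega\le1/2.\tag{7}$$

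**The transfer function.** We work in a real Schur basis. Then $B$ is upper triangular, its diagonal entries $b_k$ satisfy $|b_k-\tau|\le a\tau$, and its other entries are bounded by $a\tau$. With $z=z(\omega)$, define

$$G(\omega)=(z-1)(zI-B)^{-1}.$$

The recursion gives $\hat v_0=0$ and $\hat v_j=G(j/m)\hat r_j$ for $0<j<m$.

We have $|z-b_k|^2=(1-b_k)^2+b_k|z-1|^2$. Hence $|z-b_k|$ increases with $\omega\in(0,1/2]$, and

$$|z-b_k|\ge|1-b_k|,\qquad |z-b_k|\ge\tfrac12(1+b_k)|z-1|\gtrsim(1+\tau)\omega.\tag{8}$$

For a nonempty set $E=\{k_1<\dots<k_p\}\subseteq[d]$, let

$$G_E=(z-1)\frac{B_{k_1k_2}\cdots B_{k_{p-1}k_p}}{(z-b_{k_1})\cdots(z-b_{k_p})}.$$

By triangular inversion, the entry $G_{kl}$ is the sum of the $G_E$ with $\min E=k$ and $\max E=l$. From (8), logarithmic differentiation and the diagonalization of $B$, we obtain

$$|G_E|\lesssim(a/\omega)^{|E|-1},\qquad \omega|G_E'|\lesssim|G_E|,\qquad \|G\|_\omega\lesssim\sqrt K.\tag{9}$$

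Put $\varphi=|G_{[d]}|$ and $\chi=\sum_{E\ne[d]}|G_E|$. Fix a constant $C_1\ge1$ such that $\varphi\le C_1(a/\omega)^{d-1}$ and $\chi\le C_1\lambda_\omega^{d-2}$.

**Case 1: $\varphi\le2C_1\sqrt\rho\,\lambda_\omega^{d-2}$ on $[1/m,1/2]$.** By (9), $\|G\|_\omega\lesssim g(\omega)$ on this interval. Lemma 3 and (7) give $\max_t\|v_t\|\lesssim\Gamma J$.

**Case 2: $\varphi(\omega_0)>2C_1\sqrt\rho\,\lambda_{\omega_0}^{d-2}$ for some $\omega_0\in[1/m,1/2]$.** We show that $\sqrt\rho\min_t\|v_t\|\lesssim\Gamma J$.

The bound on $\varphi$ forces $a/\omega_0>2\sqrt\rho$. We also have $|\tau-1|\le2a\tau$. Otherwise $|1-b_k|\ge a\tau$ for all $k$, and (8) would give $\varphi\le|z-1|/|z-b_1|\le2$. Consequently $\tau\le2$ and $\|B-I\|\le6a$.

Each ratio $|G_E|/\varphi$ is a constant multiple of $\prod_{k\notin E}|z-b_k|$, so $\chi/\varphi$ is nondecreasing in $\omega$. Thus $\sqrt\rho\,\chi\le\varphi/2$ for all $\omega\le\omega_0$. On this range $|G_{1d}|\ge\varphi-\chi\ge\varphi/2$, so $\varphi\lesssim\sqrt K$ by (9). Comparing with each of the three terms of $W$, we get

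$$\sqrt\rho\,(a/\omega_0)^{d-2}\lesssim g(\omega_0),\qquad \sqrt\rho\,\big(1+\chi(\omega)\big)\lesssim g(\omega)\quad\text{for }\omega\le\omega_0.\tag{10}$$

Define $w_t=v_t-r_t+\bar r$. This sequence has mean zero, and $\hat w_j=(G(j/m)-I)\hat r_j$ for $0<j<m$. Let $w_t^{(1)}$ be its first coordinate and $w_t^\perp$ the vector of the others.

Let $F$ consist of rows $2,\dots,d$ of $G-I$. These rows do not involve $G_{[d]}$, and their diagonal entries are $(b_k-1)/(z-b_k)$. Hence $\|F\|_\omega$ is bounded both by $C(1+\chi)$ and by $C\sum_{p=1}^{d-2}(a/\omega)^p$. By (10),

$$\sqrt\rho\,\|F\|_\omega\lesssim\begin{cases}g(\omega),&\omega\le\omega_0,\\ g(\omega_0)\,\omega_0/\omega,&\omega\ge\omega_0.\end{cases}$$

Lemma 3 and (7) now yield

$$\sqrt\rho\,\max_t\|w_t^\perp\|\lesssim\big(\Gamma+\sqrt{\omega_0}\,g(\omega_0)\big)J\lesssim\Gamma J.\tag{11}$$

It remains to find a time at which the first coordinate is small. Since $w_t=(B-I)y_t+b+\bar r$, we have

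$$w_{t+1}=Bw_t+(B-I)(r_t-\bar r).$$

The sequence $w^{(1)}$ is periodic with mean zero, so $w_t^{(1)}\le0\le w_{t+1}^{(1)}$ for some $t$. As $b_1>0$, it follows that

$$0\le w_{t+1}^{(1)}\le6a\|w_t^\perp\|+12aJ.$$

Using $\|r_{t+1}\|\le\|v_{t+1}\|/2$, we obtain

$$\tfrac12\|v_{t+1}\|\le\|w_{t+1}\|+\|\bar r\|\lesssim\max_s\|w_s^\perp\|+(a+m^{-1/2})J.$$

Finally, since $d\ge3$ and $1/m\le\omega_0\le a$, the bounds (10) and (7) give

$$\sqrt\rho\,(a+m^{-1/2})\le2\sqrt\rho\,(a/\omega_0)\sqrt{\omega_0}\lesssim\sqrt{\omega_0}\,g(\omega_0)\lesssim\Gamma .$$

Together with (11), this proves $\sqrt\rho\,\|v_{t+1}\|\lesssim\Gamma J$. ∎

### A.3 Proof of Theorem 1

Since $\Psi$ is nondecreasing in $K$ and $\rho$, we may take $K=\operatorname{cond}(A^*)$ and $\rho=\rho_\sigma$. Let $a=CL^3/\sqrt n\le1/4$ be the bound of Proposition 1.

We add a fourth event to those of Section A.1. Along a cycle of length $m$, the norm $J(\varepsilon^*)$ is the maximum of at most $m^3$ quantities $\|\sum_sc_s\varepsilon_s^*\|$, with deterministic coefficients satisfying $\sum_s|c_s|^2=1$. Also $|\mathcal F_0|\le n^C$. A Gaussian union bound shows that, with probability at least $1-n^{-2}$,

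$$J(\varepsilon^*)\lesssim\sqrt L\,\bar\sigma\quad\text{on every cycle of every }\pi\in\mathcal F_0,\tag{12}$$

where $\bar\sigma$ is the largest noise magnitude on the cycle. The four events hold together with probability at least $1-1/n$.

Let $h$ be retained, with $\pi\ne\mathrm{id}$. It suffices to show that $h^*$ beats $h$.

We first check that $\pi\in\mathcal F_0$. Let $\theta_j$ be a nearest neighbor of $\theta_i$, so that $\ell_j\le\ell_i$. By (3) and Proposition 1,

$$0.98\cdot\tfrac34\,\tau\ell_{\pi(i)}\le\|B(Y_{\pi(i)}-Y_{\pi(j)})\|\le1.2\,\ell_i .$$

Hence $\|B(Y_{\pi(i)}-\theta_{\pi(i)})\|\le\frac54\tau\ell_{\pi(i)}/100\le\ell_i/10$. By (3) again, $B\theta_{\pi(i)}+b\in\mathcal V_i$.

Now take a nontrivial cycle $(i_t)$ of $\pi$, ordered so that $\pi(i_{t+1})=i_t$. Put $y_t=Y_{i_t}$. Then

$$y_{t+1}=By_t+b+r_t,\qquad r_t=\varepsilon_{i_{t+1}}(h)-\varepsilon^*_{i_{t+1}}.$$

By (3), $\|r_t\|\le0.11\,\ell_{i_{t+1}}\le\|v_t\|/2$. Moreover, $\|v_t\|\ge0.98\,\kappa(\mathbf X)\sigma_{i_t}$. Both $\max_t\|v_t\|$ and $\sqrt\rho\min_t\|v_t\|$ are therefore at least $0.98\,\kappa(\mathbf X)\bar\sigma$. Proposition 2 gives

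$$J(r)\gtrsim\kappa(\mathbf X)\bar\sigma/\Gamma .$$

If $\kappa(\mathbf X)\ge C\sqrt L\,\Gamma$, then (12) implies $J(r)>2J(\varepsilon^*)$. By the triangle inequality, $J(\varepsilon(h))>J(\varepsilon^*)$, so $h^*$ beats $h$.

It remains to bound $\Gamma$. The range $\omega\ge a$ contributes at most $2$. For $\omega=1/(2\lambda\sqrt n)$ with $1\le\lambda\le\sqrt n$, we have $\lambda_\omega\lesssim L^3\lambda$, and hence

$$\sqrt\omega\,g(\omega)\lesssim L^{3d-3}\Psi .$$

The same bound holds for $1/(2\sqrt n)\le\omega\le a$, because there $\sqrt\omega\,(a/\omega)^{d-1}\lesssim L^{3d-3}n^{-1/4}$ and $\Psi\ge n^{-1/4}$. Integrating against $d\omega/\omega$ gives $\Gamma\lesssim1+L^{3d-2}\Psi$. This proves the theorem for $d\ge3$.

For $d=2$, the bounds (9) still hold and give $\|G\|_\omega\lesssim\lambda_\omega$. By Lemma 3, $\max_t\|v_t\|\lesssim(1+a\sqrt n)J(r)\lesssim L^3J(r)$. The argument above then applies with $L^3$ in place of $\Gamma$. ∎

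### A.4 Proof of Theorem 2

For the logarithmic term, take $A^*=I$, $\beta^*=0$ and $\sigma_i=1$, with the features on a line at spacing $\sqrt2\kappa$. Each of the $n-1$ adjacent transpositions has Kullback–Leibler divergence $2\kappa^2$ from the identity. Fano's inequality gives $\kappa^*\gtrsim\sqrt L$. It remains to prove $\kappa^*\gtrsim\Psi$, and we may assume $\Psi\ge1$.

**Parameters.** Let $\lambda_*$ attain the maximum in (2), and put $m=\lceil\lambda_*\sqrt n\,\rceil\le n$. Let $c_0$ be a small constant. The other constants below do not depend on it, apart from the threshold on $n$.

Since $\lambda_*^{d-1}\ge W(\lambda_*)\ge n^{1/4}$, by continuity we can choose

$$1\le\lambda\le c_0\lambda_*,\qquad 1\le R\le\lambda\wedge\sqrt\rho,\qquad R\lambda^{d-2}=c_0^{d-1}W(\lambda_*).$$

In particular, $R/m\le\lambda/m\le c_0/\sqrt n$.

**The two matrices.** Fix distinct nonzero real numbers $\mu_1,\dots,\mu_{d-1}$ such that $\prod_k(2\pi\mathrm i-\mu_k)$ is real. This is possible because $d-1\ge2$ and each factor can point in any nonvertical direction of the open upper half-plane. Then $P(x)=x\prod_k(x-\mu_k)$ has distinct real roots, and $P(2\pi\mathrm i)$ is purely imaginary.

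Let $T=Q\Lambda Q^{-1}$ be the companion matrix of $P$, with $Q$ real and $\Lambda$ real diagonal. It has ones on the superdiagonal, and its other nonzero entries are in the last row. With $\mathbf v(x)=(1,x,\dots,x^{d-1})^\top$ and $\mathbf e_d$ the last basis vector,

$$T\mathbf v(x)=x\mathbf v(x)-P(x)\mathbf e_d.\tag{13}$$

Set $D=\operatorname{diag}(R\lambda^{d-2},\lambda^{d-2},\lambda^{d-3},\dots,1)$ and

$$A_0=DQQ^\top D,\qquad A_1=DQ(I+\Lambda/m)Q^\top D,\qquad B=A_1A_0^{-1}=I+DTD^{-1}/m .$$

For large $n$, both $A_0$ and $A_1$ are symmetric positive definite. Their condition numbers are at most $C(R\lambda^{d-2})^2$, which is at most $K$ when $c_0$ is small. The entries of $D$ are nonincreasing, with consecutive ratios at most $\lambda$. Hence

$$\|B-I\|\lesssim\lambda/m\le c_0/\sqrt n.\tag{14}$$

**The features.** Let $z=z(1/m)$ and $x_0=m(z-1)=2\pi\mathrm i+O(1/m)$. For $t\in[m]$, with indices taken modulo $m$, put

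$$\theta_t=c_0\sqrt m\,\operatorname{Re}\big(z^tD\mathbf v(x_0)\big),\qquad \sigma_t=|\operatorname{Im}z^t|\vee R^{-1}.$$

Since $P(0)=0$, the kernel of $B-I$ is a line. Place the other $n-m$ features on this line, with noise magnitude one, arbitrarily far from each other and from the first $m$. Then $\rho_\sigma\le R^2\le\rho$.

**Separation.** For distinct $s,t\in[m]$, let $w=z^s-z^t$ and $\zeta=|\operatorname{Im}z(\frac{s+t}{2m})|$. Elementary trigonometry gives

$$|w|\ge4/m,\qquad |\operatorname{Re}w|=\zeta|w|,\qquad \sigma_s\vee\sigma_t\le\zeta+|w|+1/R .$$

Also $|\operatorname{Re}w|+|\operatorname{Re}(x_0w)|\gtrsim|w|$. Looking at the first two coordinates and using $1\le R\le m$, we find

$$\|\theta_s-\theta_t\|\gtrsim c_0\sqrt m\,\lambda^{d-2}(R\zeta+1)|w|\gtrsim\frac{c_0R\lambda^{d-2}}{\sqrt m}\Big(\zeta+|w|+\frac1R\Big).$$

Therefore $\kappa(\mathbf X)\gtrsim c_0^d\,W(\lambda_*)/\sqrt m\gtrsim c_0^d\,\Psi$.

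**Indistinguishability.** Consider the hypotheses $(\mathrm{id},A_0,0)$ and $(\pi_1,A_1,0)$, where $\pi_1(t+1)=t$ on the cycle and $\pi_1$ fixes the other indices. The sample $\mathbf X$ has the same law under both.

For $t$ on the cycle, $A_1X_t^\#$ has law $N(B\theta_t,\sigma_t^2BB^\top)$ under the first hypothesis and $N(\theta_{t+1},\sigma_{t+1}^2I)$ under the second. By (13), and because $P(2\pi\mathrm i)$ is purely imaginary,

$$\|\theta_{t+1}-B\theta_t\|=\frac{c_0}{\sqrt m}\big|\operatorname{Re}\big(z^tP(x_0)\big)\big|\lesssim\frac{c_0}{\sqrt m}\Big(|\operatorname{Im}z^t|+\frac1m\Big)\lesssim\frac{c_0\,\sigma_{t+1}}{\sqrt m}.$$

In addition, $|\sigma_t/\sigma_{t+1}-1|\lesssim R/m\le c_0/\sqrt n$. Off the cycle, the two laws are $N(\theta_t,BB^\top)$ and $N(\theta_t,I)$.

If $\|\Sigma-I\|\le1/2$, the divergence of $N(\mu,\Sigma)$ from $N(0,I)$ is at most $C(\|\mu\|^2+\|\Sigma-I\|^2)$. By (14), the total divergence is therefore at most

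$$C\big(m\cdot c_0^2/m+n\cdot c_0^2/n\big)=2Cc_0^2 .$$

For small $c_0$, Pinsker's inequality shows that every estimator errs with probability greater than $1/4$ under one of the two hypotheses. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Let $H$ be the multiple of $(A^*)^{-1}$ whose smallest eigenvalue is one, so that $\|H\|\le K$. The estimator maximizes $\sum_iX_i^\top HY_{\pi(i)}$. Put $\delta_{ij}=\theta_i-\theta_j$, $\Delta_{ij}^2=\delta_{ij}^\top H\delta_{ij}$ and $s_{ij}^2=\sigma_i^2+\sigma_j^2$. Then $\Delta_{ij}\ge\kappa(\mathbf X)s_{ij}$.

The objective at the identity minus the objective at $\pi$ is the sum, over all $i$ with $j=\pi(i)\ne i$, of

$$\tfrac12\Delta_{ij}^2+(\sigma_i\xi_i-\sigma_j\xi_j^\#)^\top H\delta_{ij}+\sigma_i\xi_i^\top H(\sigma_i\xi_i^\#-\sigma_j\xi_j^\#).$$

We have $\|H\delta_{ij}\|\le\sqrt K\Delta_{ij}$. By the Gaussian and Bernstein tail bounds, with probability at least $1-1/n$, this expression is at least

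$$\tfrac12\Delta_{ij}^2-Cs_{ij}\sqrt{KL}\,\Delta_{ij}-Cs_{ij}^2K\big(\sqrt{dL}+L\big)$$

for all $i\ne j$. Under the stated condition, it is positive.

**Lower bound.** We may assume $K<\infty$. Let $o_1,\dots,o_n$ be a uniformly random orthonormal frame in $\mathbb R^d$, and take

$$\theta_i=\kappa o_i,\qquad \sigma_i=1,\qquad \beta^*=0,\qquad A^*=I+(K-1)\sum_io_io_i^\top .$$

The separation distance is $\kappa$. Let $\mathbf P_\pi$ be the law of the data averaged over the frame. We show that if $\kappa^2\le Kd/4$, every transposition $\pi$ satisfies

$$\mathrm{KL}(\mathbf P_\pi\,\|\,\mathbf P_{\rm id})\lesssim1+\frac{\kappa^4}{K^2d}.\tag{15}$$

Fano's inequality over the transpositions, with $\kappa^4=cK^2d\log n$, then gives the theorem.

*Reduction to one hidden direction.* By symmetry, let $\pi=(1\,2)$. Reveal $o_3,\dots,o_n$ and $(o_1+o_2)/\sqrt2$, which can only increase the divergence. Then $w=(o_1-o_2)/\sqrt2$ is uniform on the unit sphere of their orthogonal complement, a space of dimension $p=d-n+1$.

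In each sample, replace the first two vectors by their normalized difference and sum, and project on this space. Only two objects depend on $(w,\pi)$, and they are independent of the rest of the data:

- a vector $U=\kappa w+\xi$, with $\xi$ standard Gaussian;
- an $n\times p$ matrix $Z$ with independent Gaussian rows of covariance $I-(1-K^{-2})ww^\top$. Its first row $Z_1$ has mean $\pm\kappa w/K$, the sign depending on the permutation. Its other rows are centered.

The marginal law of $Z$ does not depend on the sign, because $w$ and $-w$ have the same law. Let $(w,w')$ be any coupling of the two conditional laws of $w$ given $Z$. By the chain rule and joint convexity,

$$\mathrm{KL}(\mathbf P_\pi\,\|\,\mathbf P_{\rm id})\le\tfrac12\kappa^2\,\mathbf E\|w-w'\|^2.\tag{16}$$

*The coupling.* Let $x$ be the projection of $w$ on the row space of $Z$, and put $q=p-n-2\ge d/2$. Given $Z$, the direction of $w-x$ is uniform in the complement of the row space and independent of $x$. The density of $x$ on the unit ball is proportional to

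$$(1-\|x\|^2)^{q/2}\exp\Big(-\tfrac12(K^2-1)\|Zx\|^2\pm\kappa K\,Z_1^\top x\Big).$$

Both densities are $\alpha$-strongly log-concave, with $\alpha=q+(K^2-1)\lambda_{\min}(ZZ^\top)$. For an $\alpha$-strongly log-concave law $\nu$, the transport and logarithmic Sobolev inequalities (Bobkov and Ledoux, 2000) bound the squared quadratic Wasserstein distance from any $\mu$ by $\alpha^{-2}\int\|\nabla\log(d\mu/d\nu)\|^2d\mu$. Hence there is a coupling with

$$\mathbf E\big[\|x-x'\|^2\mid Z\big]\le4\kappa^2K^2\|Z_1\|^2/\alpha^2 .$$

Give $w-x$ and $w'-x'$ the same direction. Their lengths differ by at most $4\|x-x'\|$ if $\|x\|^2\le3/4$, and by at most one otherwise. Therefore

$$\mathbf E\|w-w'\|^2\lesssim\kappa^2K^2\,\mathbf E\frac{\|Z_1\|^2}{\alpha^2}+\mathbf P\big(\|x\|^2>3/4\big).\tag{17}$$

*The two terms.* In an orthonormal basis beginning with $w$, write $Z=[\,y\ \ \Xi\,]$. Here $\Xi$ is a standard Gaussian $n\times N$ matrix with $N=p-1$. It is independent of $y$, and $K^2\|y\|^2$ is noncentral chi-squared with $n$ degrees of freedom and noncentrality $\kappa^2$.

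We have $\alpha\ge K^2\big(q\wedge\lambda_{\min}(\Xi\Xi^\top)\big)$ and $\mathbf E\|Z_1\|^4\lesssim d^2$. By Halko et al. (2011, Proposition 10.4), the pseudoinverse of $\Xi$ satisfies

$$\mathbf P\Big(\|\Xi^\dagger\|\ge\frac{te\sqrt N}{N-n+1}\Big)\le t^{-(N-n+1)},\qquad t\ge1 .$$

Hence $\mathbf E\,\lambda_{\min}(\Xi\Xi^\top)^{-4}\lesssim d^{-4}$. By the Cauchy–Schwarz inequality, the first term in (17) is $O(\kappa^2/(K^2d))$.

Next, $\|x\|^2=y^\top(yy^\top+\Xi\Xi^\top)^{-1}y=V/(1+V)$, where $V=y^\top(\Xi\Xi^\top)^{-1}y$. The variable $V$ is distributed as $\|y\|^2/\chi^2_{q+2}$, with independent numerator and denominator. Thus

$$\mathbf EV=\frac{\kappa^2+n}{K^2q}\le1,\qquad \operatorname{var}V\lesssim\frac{\kappa^2+n}{K^4d^2}+\frac{(\kappa^2+n)^2}{K^4d^3}\lesssim\frac1{K^2d}.$$

By Chebyshev's inequality, $\mathbf P(\|x\|^2>3/4)=\mathbf P(V>3)\lesssim1/(K^2d)$. Substituting both bounds in (17) and (16) proves (15). ∎

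## Appendix B Proofs of the technical lemmas

We use the following consequence of Warren (1968): $N$ real polynomials of bounded degree in a bounded number $p$ of variables have $O(N^p)$ sign patterns.

### B.1 Proof of Lemma 1

For fixed data, the vector of the $n$ indicators takes at most $n^C$ values as $\alpha$ varies. By symmetrization and the maximal inequality for Rademacher sums, the supremum has expectation $O(\sqrt{nL})$. Changing one $Z_i$ changes the supremum by at most one, so the bounded differences inequality completes the proof. ∎

### B.2 Proof of Lemma 2

**Counting.** Affine maps form a space of dimension $p=d(d+1)$. The table $\{(i,j):f(\theta_j)\in\mathcal V_i\}$ is determined by the signs of $n^2$ quadratic polynomials in $f$, so there are at most $n^C$ tables. Each $j$ occurs at most once in a table. A member of $\mathcal F_k$ is therefore determined by a table and $k$ further pairs, which proves the first claim.

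**A fixed map.** Fix an affine map $f$. Let $M_j$ be the event that $f(Y_j)$ lies in none of the balls $\mathcal U_i$. Let $N_j$ be the event that $f(Y_j)\in\mathcal U_i$ for some $i$ with $f(\theta_j)\notin\mathcal V_i$.

For such an $i$, contract $\mathcal U_i$ towards $f(\theta_j)$ by the factor

$$t=1-\frac{\ell_i}{4\|f(\theta_j)-\theta_i\|}\in[1/2,1).$$

The image is a ball of radius at most $\ell_i/10$, centered at distance $\ell_i/4$ from $\theta_i$. It is therefore contained in $\mathcal V_i\setminus\mathcal U_i$. For every Borel set $E$, a standard Gaussian vector satisfies $\mathbf P(\xi\in tE)\ge t^d\,\mathbf P(\xi\in E)$. So $f(Y_j)$ falls in the image with at least $2^{-d}$ times the probability that it falls in $\mathcal U_i$.

Summing over $i$ gives $\mathbf P(M_j)\ge2^{-d}\mathbf P(N_j)$. It follows that

$$\mathbf E\Big[\mathbb 1_{M_j^c}\,(1+2^{-d})^{\mathbb 1_{N_j}}\Big]=1-\mathbf P(M_j)+2^{-d}\mathbf P(N_j)\le1 .$$

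By independence and Markov's inequality, for $j$ ranging over any fixed set of indices,

$$\mathbf P\big(\text{no }M_j\text{ occurs, and at least }k\text{ of the }N_j\text{ occur}\big)\le(1+2^{-d})^{-k}.\tag{18}$$

**All maps.** Let $\mathcal I$ be a list of at most $p$ pairs $(i,j)$. Let $f_{\mathcal I}$ be the affine map of least Euclidean norm that satisfies $f(Y_j)\in\mathcal U_i$ for all pairs in the list, or zero if there is none. Condition on the $Y_j$ appearing in the list, and apply (18) to $f_{\mathcal I}$ and the remaining indices. There are at most $(n^2+1)^p$ lists. For $k=\lceil CL\rceil$, the event in (18) therefore occurs for none of them, with probability at least $1-n^{-2}$.

Now suppose that, for some $\pi$, the $n$ closed convex constraints $f(Y_{\pi(i)})\in\mathcal U_i$ are feasible. Let $f_0$ be their solution of least norm. Apply Helly's theorem to these $n$ sets together with the open ball of radius $\|f_0\|$ about the origin. It shows that $f_0=f_{\mathcal I}$ for a list of at most $p$ of the pairs $(i,\pi(i))$.

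No event $M_j$ occurs for $f_0$, and $f_0(\theta_{\pi(i)})\notin\mathcal V_i$ implies $N_{\pi(i)}$. There are thus at most $k+p$ such indices $i$, so $\pi\in\mathcal F_{k+p}$. Take $k_0=k+p$. ∎
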